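# Accelerated Bundle-Level Methods with a Lying Oracle and Their Application in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified accelerated prox-level (MAPL) method of Tang, He and Wang minimizes a convex function with Hölder exponent $\rho\in[0,1]$ over a compact convex set in $O(N)$ oracle calls, where $N\asymp\epsilon^{-2/(1+3\rho)}$. It assumes that every answer is correct. We allow up to $K$ answers to be arbitrary and adversarial, where $K$ is known and the other answers are exact. Repeating every call then costs $O((K+1)N)$. For $\rho>0$, we give a deterministic method that needs at most $C^dN+CN^{1/d}K$ calls for every integer $d\ge1$, where $C$ depends only on $\rho$. Thus the order of the MAPL bound survives $N^{1-\tau}$ wrong answers for any fixed $\tau>0$. The method accepts any prox-function and needs no smoothness parameters. For $\rho=0$, a second method needs $O(N+K\sqrt N)$ calls. Among deterministic methods on high-dimensional Euclidean balls, the second bound is optimal. The first is optimal up to a factor $e^{O(\sqrt{\log N})}$, and up to a constant when $K\le N^{1-\tau}$ or $K\ge N^{1+\tau}$.

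**Keywords:** bundle method; Hölder smoothness; unreliable oracle; stochastic programming; complexity analysis

## 1. Introduction

A planner who must install capacity before demand is known faces a two-stage stochastic program

$$
\min_{x\in X}\Big\{f(x):=c^Tx+\sum_{i=1}^S p_i\,\mathcal Q_i(x)\Big\},\tag{1}
$$

where $\mathcal Q_i(x)$ is the optimal recourse cost in scenario $i$. Decomposition methods see $f$ only through an oracle, and each call solves all $S$ second-stage problems. One faulty solve can produce a cut that excludes the minimizer, or a value that is too low. It is therefore natural to ask how much a few wrong answers must cost.

The level method was introduced in [1]. Lan [2] accelerated it so that one method is optimal for non-smooth, weakly smooth and smooth problems. Chen et al. [3] and Tang, He and Wang [4] reduced the work to one subproblem per iteration. Related universal methods appear in [5] and, with adaptation to growth conditions, in [6,7]. These guarantees do not cover arbitrary wrong answers. The theory of inexact oracles [8,9] permits an error in every answer, but the errors must be small.

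We adopt the model of searching with lies [10], in which at most $K$ answers are wrong and nothing else is known about them. Majority voting makes any method safe, but multiplies its cost by about $K$. For Lipschitz losses, van Erven et al. [11] showed that $K$ outliers add only $O(K)$ to the regret in online convex optimization. This gives a bound of order $\epsilon^{-2}+K\epsilon^{-1}$, without acceleration. We know of no earlier method that keeps the accelerated rate under polynomially many adversarial lies.

Our results are as follows, where $N$ is the order of the MAPL bound and $\tau>0$ is fixed.

| Case | MAPL with voting | This paper | Lower bound (deterministic, high-dimensional Euclidean ball) |
|---|---|---|---|
| $\rho>0$, $K\le N^{1-\tau}$ | $O((K+1)N)$ | $O(N)$ | $\Omega(N)$ |
| $\rho>0$, $K\ge N^{1+\tau}$ | $O(KN)$ | $O(K)$ | $\Omega(K)$ |
| $\rho>0$, any $K$ | $O((K+1)N)$ | $(N+K)e^{O(\sqrt{\log N})}$ | $\Omega(N+K)$ |
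| $\rho=0$, any $K$ | $O((K+1)N)$ | $O(N+K\sqrt N)$ | $\Omega(N+K\sqrt N)$ |

The constants may depend on $\rho$ and $\tau$. The first three rows come from Theorem 1, our main result. It also strengthens the conclusion of [4] when $K=0$ and $\rho>0$: the output satisfies $\max_{u\in X}\langle f'(x),x-u\rangle\le\epsilon$, so one oracle answer certifies it.

Section 2 recalls the MAPL bound and defines the oracle. Section 3 treats $\rho>0$. Section 4 treats $\rho=0$ and proves the lower bounds. Section 5 returns to (1), and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Related Work

### 2.1. The MAPL Method and Its Complexity

Consider $f^*:=\min_{x\in X}f(x)$, where $X\subset\mathbb R^n$ is nonempty, compact and convex, and $f$ is convex. Fix a subgradient $f'(x)$ at each $x\in X$, and write

$$h_x(u):=f(x)+\langle f'(x),u-x\rangle .$$

As in [4], assume that for some norm, some $M>0$ and some $\rho\in[0,1]$,

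$$
0\le f(u)-h_x(u)\le\frac{M}{1+\rho}\|u-x\|^{1+\rho},\qquad x,u\in X.\tag{2}
$$

We are given a continuous prox-function $\omega:X\to[0,1]$ that is strongly convex with modulus $R^{-2}$. That is, for $\lambda\in[0,1]$,

$$
\omega((1-\lambda)x+\lambda u)\le(1-\lambda)\omega(x)+\lambda\omega(u)-\frac{\lambda(1-\lambda)}{2R^2}\|x-u\|^2.\tag{3}
$$

In the notation of [4], one may take $\omega=d_\omega/D^2_{\omega,X}$ and $R^2=\Omega_{\omega,X}/2$. Put

$$
p:=\frac{1+3\rho}{2}\in\Big[\frac12,2\Big],\qquad N:=\max\Big\{1,\Big(\frac{MR^{1+\rho}}{\epsilon}\Big)^{1/p}\Big\}.
$$

Theorem 1 of [4] states that, for fixed algorithmic parameters, MAPL finds an $\epsilon$-solution in $O(N)$ iterations. Here an $\epsilon$-solution is a point $x\in X$ with $f(x)-f^*\le\epsilon$.

### 2.2. Oracles That Lie

A call at $x\in X$ returns an affine function. The answer is a *lie* if it differs from $h_x$. At most $K$ answers are lies. An adversary who knows the method and its history chooses their timing and content. The method knows $K$, and complexity is measured in oracle calls.

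Our construction draws on three earlier ideas.

- Acceleration can be built on approximate solutions of local problems. This is done in the Monteiro–Svaiter framework [12], in contracting proximal methods [13] and in ball acceleration [14].
- Small gradients can be obtained by solving increasingly local problems. See the accumulative regularization of [15], and [16] for gradient-norm minimization in non-Euclidean Hölder classes.
- Checking and repeating work at several scales is familiar from interactive coding [17].

We combine them in a reduction whose subproblems have the same form as the original problem. Each subproblem has a solution that can be checked at a single point.

## 3. The Verified Accelerated Prox-Level (VAPL) Method

A *domain of radius $R_Y$* is a nonempty compact convex set $Y\subseteq X$, together with a continuous function $\omega_Y:Y\to[0,1]$ satisfying (3) with $R_Y$ in place of $R$. A *task* is a pair $(Y,\delta)$ of a domain and a tolerance $\delta>0$. Its *size* is

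$$\nu(Y,\delta):=\big(8MR_Y^{1+\rho}/\delta\big)^{1/p}.$$

Radii and sizes are used only in the analysis.

A *reply* to $(Y,\delta)$ is a point $y\in Y$ and an affine function $h$ such that

$$h(y)-\min_Y h\le\delta .$$

This condition can be checked without the oracle. The reply is *true* if $h=h_y$. In that case we say that $y$ *solves* the task, and convexity gives $f(y)-\min_Yf\le\delta$.

For $x\in X$ and $\theta\in(0,1]$, write $Y(x,\theta):=(1-\theta)x+\theta Y$.

**Lemma 1.** *Let $Y$ be a domain.*

a. *The set $Y(x,\theta)$, with the prox-function $(1-\theta)x+\theta u\mapsto\omega_Y(u)$, is a domain of radius $\theta R_Y$.*

b. *Let $B\subseteq Y$ be nonempty, compact and convex, with $(k-1)/s\le\omega_Y\le k/s$ on $B$. Then $B$, with the prox-function $s\omega_Y-k+1$, is a domain of radius $R_Y/\sqrt s$.*

c. *If $\nu(Y,\delta)\le1$ and $x\in Y$, then every minimizer of $h_x$ over $Y$ solves $(Y,\delta)$.*

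Our gap reduction procedure *issues* tasks and receives replies, instead of calling the oracle. Its input consists of a domain $Y$, a point $x\in Y$ with claimed value $v$, numbers $\Delta\ge\eta>0$, and an integer $s\ge1$.

**The VAPL gap reduction procedure:** $(x^+,v^+)=\mathcal G(Y,x,v,\Delta,\eta,s)$

**Step 0: (Initialization)** Set $L=Y$, $k=1$ and $c=0$.

**Step 1: (Choose a shell)** If $k>s$ or $c>2s\Delta/\eta$, output $(x,v)$. Otherwise set $B=\{u\in L:\omega_Y(u)\le k/s\}$. If $B=\emptyset$, increase $k$ by one and repeat this step.

**Step 2: (Issue a task)** Obtain a reply $(y,h)$ to the task $\big(B(x,1/s),\,\eta/(2s)\big)$.

**Step 3: (Update localizer or upper bound)** If $\min_Bh>v-\eta$, replace $L$ by $\{u\in L:h(u)\le v-\eta\}$ and increase $k$ by one. Otherwise set $x=y$ and $v=h(y)$, and increase $c$ by one.

**Step 4: (Loop)** Return to Step 1.

A true reply either excludes a whole shell or lowers the upper bound by a fixed amount. The counter $c$ keeps the procedure short when replies are false.

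**Lemma 2.** *The procedure $\mathcal G$ has the following properties.*

a. *Whatever the replies, it issues at most $4s\Delta/\eta$ tasks, each of size $\nu(Y,\eta/2)/s$, and $x^+\in Y$.*

b. *Suppose that all replies are true, and that the input satisfies $v=f(x)\le\min_Yf+\Delta$. Then $v^+=f(x^+)\le\min_Yf+\eta$.*

The accuracy of $x^+$ rests on many cuts, so one call cannot check it. To pass to a single cut, we use the slopes

$$\sigma_\theta(x):=\frac1\theta\Big(f(x)-\min_{Y(x,\theta)}f\Big)\ge0,\qquad x\in Y.$$

**Lemma 3.** *Let $x\in Y$, $\theta\in(0,1]$ and $y\in Y(x,\theta)$.*

a. *If $f(y)\le\min_{Y(x,\theta)}f+\eta$, then $\sigma_{\theta/2}(y)\le\sigma_\theta(x)+2\eta/\theta$.*

b. *If $y$ solves $(Y(x,\theta),\eta)$, then $y$ solves $(Y,\ \sigma_\theta(x)+\eta/\theta)$.*

The next procedure reduces one task to a sequence of smaller ones. It depends on integers $r,t\ge1$. Set

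$$
b=2^t,\qquad q=2^{-1/(5r)},\qquad J=r(2t+1),\qquad m=c_0r^4b,\qquad c_0=5\cdot10^7,
$$

$$
s_i=\big\lceil32\,b\,2^{-i/2}\big\rceil,\qquad\theta_j=2^{-j},\qquad\xi_j=\frac{(1-q)q^j}{8},\qquad s_j'=\Big\lceil\frac{256\,b\,q^{2j}}{(1-q)^2}\Big\rceil .
$$

**The VAPL reduction procedure:** $y=\mathcal R(Y,\delta)$

**Step 1: (Warm start)** Obtain a reply $(x,h)$ to $(Y,b^2\delta)$, and set $v=h(x)$.

**Step 2: (Reduce the gap)** For $i=2t-1,2t-2,\dots,-2$, set
$$(x,v)\leftarrow\mathcal G(Y,x,v,2^{i+1}\delta,2^i\delta,s_i).$$

**Step 3: (Contract the domain)** For $j=0,\dots,J-1$, set
$$(x,v)\leftarrow\mathcal G\big(Y(x,\theta_j),x,v,\theta_j\delta/2,\theta_j\xi_j\delta,s_j'\big).$$

**Step 4: (Last task)** Obtain a reply $(y,h)$ to $(Y(x,\theta_J),\theta_J\delta/2)$, and output $y$.

**Proposition 1.** *Whatever the replies, $\mathcal R(Y,\delta)$ issues at most $m$ tasks and outputs a point of $Y$. If $\rho\ge1/r$, each of these tasks has size at most $\nu(Y,\delta)/b$. If all replies are true, the output solves $(Y,\delta)$.*

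**Proof.** By Lemma 2(a), all points remain in $Y$.

*Number of tasks.* In Step 2 we have $b2^{-i/2}\ge1$, so $s_i\le33b2^{-i/2}$. By Lemma 2(a), this step issues at most

$$8\cdot33\,b\sum_{i\ge-2}2^{-i/2}\le1848\,b$$

tasks. In Step 3 we have $bq^{2j}\ge bq^{2J}=2^{(t-2)/5}\ge1/2$, so $s_j'\le258\,bq^{2j}(1-q)^{-2}$. This step therefore issues at most

$$\sum_{j<J}\frac{4s_j'}{2\xi_j}\le\frac{4128\,b}{(1-q)^3}\sum_{j\ge0}q^j=\frac{4128\,b}{(1-q)^4}$$

tasks. The inequality $2^{-z}\le1-z/2$ on $[0,1]$ gives $1-q\ge1/(10r)$. Adding the two tasks of Steps 1 and 4, the total is at most $m$.

*Sizes.* Write $\nu=\nu(Y,\delta)$, and recall that $1/2\le1/p\le2$. The task of Step 1 has size $\nu b^{-2/p}\le\nu/b$.

The tasks of Step 2 have size $\nu2^{(1-i)/p}/s_i$. For $i\ge1$ we have $2^{(1-i)/p}\le2^{(1-i)/2}$, and for $-2\le i\le0$ we have $2^{(1-i)/p}\le4^{1-i}$. Both bounds are at most $32\cdot2^{-i/2}\le s_i/b$.

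Since $\rho\ge1/r$, we have $\theta_j^\rho\le q^{5j}$. Thus the tasks of Step 3 have size

$$
\frac{\nu}{s_j'}\Big(\frac{2\theta_j^\rho}{\xi_j}\Big)^{1/p}
\le\frac{\nu}{s_j'}\Big(\frac{16}{1-q}\Big)^{1/p}q^{4j/p}
\le\frac{\nu}{s_j'}\cdot\frac{256\,q^{2j}}{(1-q)^2}\le\frac\nu b .
$$

The task of Step 4 has size $\nu(2\theta_J^\rho)^{1/p}\le\nu b^{-2/p}\le\nu/b$.

*Correctness.* Suppose that all replies are true. After Step 1, $v=f(x)\le\min_Yf+2^{2t}\delta$. By Lemma 2(b), Step 2 ends with $v=f(x)$ and $\sigma_1(x)\le\delta/4$.

We claim that after $j$ passes of Step 3, $v=f(x)$ and

$$\sigma_{\theta_j}(x)\le\frac\delta4+2\delta\sum_{i<j}\xi_i\le\frac\delta2 .$$

This holds for $j=0$. If it holds for $j$, then $f(x)-\min_{Y(x,\theta_j)}f\le\theta_j\delta/2$. Hence Lemma 2(b) applies to the next pass, and Lemma 3(a) gives the claim for $j+1$. Finally, Lemma 3(b) with $\eta=\theta_J\delta/2$ shows that $y$ solves $(Y,\delta)$. □

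We now apply the reduction recursively, to a depth $d\ge1$. A candidate at level $l$ is checked by a vote whose length is proportional to the work of producing it. Let $w_l=(2m)^l$ for $0\le l\le d$.

**The VAPL verification procedure:** $(y,h)=\mathcal V_l(Y,\delta)$

**Step 1: (Candidate)** If $l=0$, call the oracle at any point of $Y$, and let $y$ minimize the answer over $Y$. If $l\ge1$, set $y=\mathcal R(Y,\delta)$, passing every task that it issues to $\mathcal V_{l-1}$.

**Step 2: (Vote)** Call the oracle $2w_l+1$ times at $y$. If some answer $h$ has a strict majority and $(y,h)$ is a reply to $(Y,\delta)$, continue. Otherwise return to Step 1.

**Step 3: (Confirmation, only if $l=d$)** Prolong the vote until $h$ has occurred at least $K+1$ times or has lost its strict majority. In the second case, return to Step 1.

**Step 4: (Output)** Output $(y,h)$.

A lower level may output a false reply. The next proposition shows that the work wasted in this way is at most $O(m)$ calls per lie, independently of the depth.

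**Proposition 2.** *Any output of $\mathcal V_d(X,\epsilon)$ is a true reply. If $\rho\ge1/r$ and $\nu(X,\epsilon)\le b^d$, then an output is produced within*

$$T(r,b,d):=8(2m)^d+17mK$$

*oracle calls.*

**Proof.** An answer that occurs $K+1$ times at $y$ equals $h_y$. This proves the first statement.

For the second, Proposition 1 shows that every task passed to $\mathcal V_l$ has size at most $b^l$, even after false replies. Call one pass through Steps 1–3 an *attempt*. It *fails* if it returns to Step 1. We claim that every failed attempt at level $l$ has one of the following causes:

1. Its own vote, including any prolongation, contains more than $w_l$ lies.
2. We have $l\ge1$, and it received a false reply from $\mathcal V_{l-1}$. The vote that produced this reply contains more than $w_{l-1}$ lies.
3. We have $l=0$, and its first answer was a lie.

Suppose that the attempt fails in Step 3. Then exactly half of at least $2w_d+2$ answers equal $h$. Whether $h$ is true or not, at least half of these answers are lies, which is cause 1. Now suppose that none of the three causes occurs. By Lemma 1(c) or Proposition 1, the candidate solves the task. Since $h_y$ wins the vote, the attempt does not fail in Step 2 either. This proves the claim.

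Consider any finite initial part of the run. At level $l$, let $A_l$ count the attempts begun and $F_l$ those that have failed. Let $K_l$ count the lies among the calls made directly by these attempts. Then $\sum_lK_l\le K$, and the claim gives

$$F_0\le K_0,\qquad F_l\le\frac{K_l}{w_l}+\frac{K_{l-1}}{w_{l-1}}\quad(l\ge1).$$

Therefore

$$\sum_{l=0}^dw_lF_l\le(1+2m)K.\tag{4}$$

Also $A_d\le1+F_d$, and $A_l\le mA_{l+1}+F_l$ for $l<d$. It follows that

$$A_l\le m^{d-l}+\sum_{k=l}^dm^{k-l}F_k .$$

Apart from Step 3, an attempt at level $l$ makes at most $4w_l$ calls directly. By (4), the total number of these calls is at most

$$
4\sum_{l=0}^d(2m)^lA_l\le8\Big(w_d+\sum_{k=0}^dw_kF_k\Big)\le8(2m)^d+(8+16m)K .
$$

The prolonged votes that fail consist at least half of lies, so together they contain at most $2K$ calls. There is at most one other prolonged vote. In it, $h$ has a strict majority and at most $K+1$ occurrences, so its prolongation adds at most $2K$ calls.

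The total is at most $8(2m)^d+(12+16m)K\le T(r,b,d)$. This holds for every finite initial part, and every completed attempt calls the oracle. Hence the run terminates within this bound. □

Since outputs are always true, unknown parameters can be found by trying increasing budgets.

**Algorithm 1: The VAPL method.**

**Input:** $X$, $\omega$, $\epsilon>0$ and $K$.

**Step 0: (Initialization)** Set $H=1$.

**Step 1: (Trials)** For each integer $r\ge1$ with $r^2\le H$, consider the pairs $(b,d)$ with $b\in\{2,4,8,\dots\}$, $d\ge1$ and $T(r,b,d)\le H/r^2$. If there are any, choose one that maximizes $b^d$, and run $\mathcal V_d(X,\epsilon)$ for at most $H/r^2$ calls. If it outputs $(y,h)$, terminate with $y$.

**Step 2: (Loop)** Double $H$ and return to Step 1.

**Theorem 1.** *Suppose that (2) holds with $\rho\in(0,1]$ and that the oracle lies at most $K$ times. There is a constant $C=O(\rho^{-6})$, depending only on $\rho$, for which the following statements hold.*

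(1) *The VAPL method terminates with a point $y\in X$ such that*
$$f(y)-f^*\le\max_{u\in X}\langle f'(y),y-u\rangle\le\epsilon .$$

(2) *For every integer $d\ge1$, its number of oracle calls is at most*
$$C^dN+C\,N^{1/d}K.\tag{5}$$

(3) *For every $\tau\in(0,1]$, this number is at most $2C^{\lceil1/\tau\rceil}N$ if $K\le N^{1-\tau}$, and at most $2C^{1+1/\tau}K$ if $K\ge N^{1+\tau}$. For every $K$, it is at most $C^{1+\sqrt{\ln N}}(N+K)$.*

**Proof.** By Proposition 2, any output solves $(X,\epsilon)$. This is the inequality in (1).

Let $r=\lceil1/\rho\rceil$ and fix $d\ge1$. We have $\nu(X,\epsilon)\le64N$. Let $b$ be the least power of two with $b^d\ge64N$. Then $b\ge2$, $b^d\le2^d\cdot64N$ and $b\le128N^{1/d}$. Consequently

$$T^*:=T(r,b,d)\le512\,(4c_0r^4)^dN+2176\,c_0r^4N^{1/d}K .$$

As soon as $H\ge r^2T^*$, the pair $(b,d)$ is admissible for this $r$. The chosen pair $(b',d')$ then satisfies $(b')^{d'}\ge\nu(X,\epsilon)$. By Proposition 2, its trial succeeds within its budget.

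Thus the last value of $H$ is at most $2r^2T^*$. One execution of Step 1 costs at most $H\sum_{j\ge1}j^{-2}\le2H$ calls, so the total is at most $8r^2T^*$. This proves termination and (5), with some $C=O(r^6)$ that we may take to be at least $e$.

For (3), first take $d=\lceil1/\tau\rceil$. Then $N^{1/d}K\le N$ whenever $K\le N^{1-\tau}$. Next take $d=\max\{1,\lceil\tau\ln N/\ln C\rceil\}$, for which $C^d\le CN^\tau$ and $N^{1/d}\le C^{1/\tau}$. Finally take $d=\max\{1,\lceil\sqrt{\ln N}\rceil\}$, for which $C^d\le C^{1+\sqrt{\ln N}}$ and $N^{1/d}\le e^{\sqrt{\ln N}}$. □

**Remark 1.** For each fixed $\rho>0$, the case $K=0$, $d=1$ recovers the order of Theorem 1 in [4], with a stronger conclusion. The method uses none of $M$, $\rho$, $R$ or the norm. Its auxiliary problems are convex and do not involve the oracle. They are more complicated than those of MAPL, because each level of the recursion adds a sublevel constraint on a prox-function. We have not optimized the constants, which are large.

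## 4. The Filtered Dual Averaging (FDA) Method and Lower Bounds

When $\rho=0$, contracting a domain and its tolerance together does not reduce the size of a task. We therefore use dual averaging [18] with a filter on the answers, in the spirit of [11]. The order of the resulting bound is familiar from that work. The version below also handles false values, an unknown $M$ and condition (2).

**The FDA procedure**, with an integer parameter $a\ge1$

**Step 0: (Initialization)** Set $\mu=3a\epsilon$, $\gamma=1/(2a^2\epsilon)$ and $T=8a^2+18aK$. Let $x_1$ minimize $\omega$ over $X$. Obtain $g_0=h_{x_1}$ by a majority vote of $2K+1$ calls.

**Step 1: (Filter and update)** For $k=1,\dots,T$, call the oracle at $x_k$. Let $g_k$ be the answer if it differs from $g_0$ by at most $\mu$ throughout $X$, and let $g_k=g_0$ otherwise. Let $x_{k+1}$ minimize $\psi_k:=\omega+\gamma\sum_{i=1}^kg_i$ over $X$.

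**Step 2: (Stopping test)** Set
$$\bar x=\frac1T\sum_{k=1}^Tx_{k+1},\qquad\mathrm{lb}=\min_X\frac1T\sum_{k=1}^Tg_k-\frac{\mu K}{T}.$$
Obtain $f(\bar x)$ by a majority vote of $2K+1$ calls. Accept $\bar x$ if $f(\bar x)-\mathrm{lb}\le\epsilon$.

**Algorithm 2: The FDA method.** Run the procedure for $a=1,2,4,\dots$ until a point is accepted.

**Theorem 2.** *Suppose that (2) holds with $\rho=0$ and that the oracle lies at most $K$ times. The FDA method returns an $\epsilon$-solution after at most $54N+88K\sqrt N$ calls.*

**Proof.** All but at most $K$ of $g_1,\dots,g_T$ are minorants of $f$. The others are at most $g_0+\mu\le f+\mu$ on $X$. Hence $\mathrm{lb}\le f^*$, and every accepted point is an $\epsilon$-solution.

Now let $a\epsilon\ge MR$. By (3), the diameter of $X$ is at most $\sqrt8R$. So (2) gives $f-\mu\le h_x\le f$ on $X$ for every $x\in X$, and every true answer passes the filter.

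Write $\psi_k^*=\min_X\psi_k$, with $\psi_0=\omega$. Strong convexity gives

$$\psi_k^*\ge\psi_{k-1}^*+\frac{\|x_{k+1}-x_k\|^2}{2R^2}+\gamma g_k(x_{k+1}).$$

If the $k$th answer is true, then $g_k(x_{k+1})\ge f(x_{k+1})-M\|x_{k+1}-x_k\|$. In this case

$$\psi_k^*-\psi_{k-1}^*\ge\gamma f(x_{k+1})-\tfrac12\gamma^2M^2R^2 .$$

If it is a lie, then $g_k\ge g_0-\mu\ge f-2\mu$ on $X$, and $\psi_k^*-\psi_{k-1}^*\ge\gamma f(x_{k+1})-2\gamma\mu$. Summing over $k$, and using convexity and $0\le\omega\le1$, we obtain

$$
f(\bar x)-\mathrm{lb}\le\frac1{\gamma T}+\frac{\gamma M^2R^2}2+\frac{3\mu K}T\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon2 .
$$

The method therefore stops with $a\le2\sqrt N$. One run costs $T+4K+2\le10a^2+22aK$ calls. Summing over the powers of two completes the proof. □

We turn to lower bounds. Let $X$ be the Euclidean unit ball, with the Euclidean norm and $\omega(x)=\|x\|_2^2$. Then $R^2=1/2$.

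The following classical bound needs no lies [19,20]. For each $\rho\in[0,1]$ there is $c_\rho>0$ such that every deterministic method making $1\le T<n$ calls has error at least $c_\rho MT^{-p}$ on some function satisfying (2). It gives the term $\Omega(N)$ when $n$ is a sufficiently large multiple of $N$. The next theorem supplies the terms involving $K$.

**Theorem 3.** *Let $X$ be the Euclidean unit ball. Suppose that a possibly randomized method makes at most $T$ calls. Suppose also that it returns an $\epsilon$-solution with probability at least $2/3$, for every $f$ satisfying (2) and every oracle that lies at most $K$ times.*

(1) *For every $\rho\in[0,1]$, we have $T\ge K+1$.*

(2) *If $\rho=0$, $\epsilon\le M/14$ and $n\ge M/(2\epsilon)$, then $T\ge(K+1)M/(5\epsilon)$.*

**Proof.** (1) The two functions $\pm2\epsilon\langle e_1,x\rangle$ satisfy (2) and have no common $\epsilon$-solution. If $T\le K$, the oracle can return the zero function at every call. The success probability is then at most $1/2$ for one of them.

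(2) Let $P=\lceil M/(2\epsilon)\rceil-1$. Then $P\ge6$ and $3M/(7\epsilon)\le P<M/(2\epsilon)$. For $i,j\in\{1,\dots,P\}$, define

$$
a_j=e_j-\frac1P\sum_{k=1}^Pe_k,\qquad\ell_j(x)=\frac M2\langle a_j,x\rangle,\qquad f_i=\max_{j\ne i}\ell_j .
$$

Since $\|a_j\|_2\le1$, each $f_i$ satisfies (2) with $\rho=0$. Also $f_i(a_i)=-M/(2P)<-\epsilon$, so every $\epsilon$-solution for $f_i$ has $f_i(x)<0$. No point can do this for two different indices, because $\sum_j\ell_j=0$.

Let $j(x)$ be the least index maximizing $\ell_j(x)$ over all $j$. When $j(x)\ne i$, take $\ell_{j(x)}$ as the true answer for $f_i$. The oracle for $f_i$ also returns $\ell_i$ at the first $K$ calls with $j(x)=i$, and is truthful thereafter.

Fix the random choices of the method, and run it for at most $T$ calls with the answer $\ell_{j(x)}$ at every query $x$. At most $T/(K+1)$ indices occur more than $K$ times. For every other index $i$, this run coincides with the run on $f_i$. Its output, if there is one, is correct for at most one index. Averaging over $i$ and over the random choices gives

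$$\frac23\le\frac1P\Big(\frac T{K+1}+1\Big).$$

Hence $T\ge(K+1)P/2\ge(K+1)M/(5\epsilon)$. □

**Remark 2.** These bounds establish the last column of the table in Section 1, for sufficiently small $\epsilon/M$. They also show a change of behaviour at $\rho=0$. A non-smooth problem tolerates only $O(\sqrt N)$ lies without a loss in order, whereas any fixed positive Hölder exponent permits $N^{1-\tau}$.

**Remark 3.** One need not know whether $\rho>0$. Run VAPL, FDA and MAPL with majority voting in rotation, one call each, until one of them stops. Each sees at most $K$ lies. The result is an $\epsilon$-solution, at no more than three times the smallest of the three costs.

## 5. Two-Stage Stochastic Programming

Consider (1) with linear recourse in dual form,

$$\mathcal Q_i(x)=\max_{\pi\in\Pi_i}\pi^T(z_i+T_ix).$$

Assume that each $\Pi_i$ is a nonempty polytope on which $\|\pi\|_2\le D$, and that $\|T_ix\|_2\le A\|x\|$ for all $x$. One oracle call is a *sweep* through the scenarios, using a fixed rule to select optimal solutions. If at most $K$ scenario solves are faulty, then at most $K$ sweeps are lies.

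Following the smoothing technique of [21], as used for this problem in [2,4], define $f_\mu$ by subtracting $\frac\mu2\|\pi\|_2^2$ inside each maximum.

**Corollary 1.** *Let $N_1=ADR/\epsilon\ge1$, and suppose that at most $K$ scenario solves are faulty. An $\epsilon$-solution of (1) can be found in either of the following ways.*

(1) *FDA applied to $f$ uses $O(N_1^2+KN_1)$ sweeps of linear programs.*

(2) *VAPL applied to $f_\mu$, with $\mu=\epsilon/D^2$ and tolerance $\epsilon/2$, uses at most $C^dN_1+CN_1^{1/d}K$ sweeps of quadratic programs for every integer $d\ge1$. Here $C$ is an absolute constant.*

**Proof.** Two subgradients returned for $f$ differ by at most $2AD$ in the dual norm. Thus (2) holds with $\rho=0$ and $M=2AD$, and Theorem 2 gives the first claim.

For the second, $f_\mu\le f\le f_\mu+\epsilon/2$. Each smoothed maximum has a $1/\mu$-Lipschitz gradient as a function of $z_i+T_ix$. Hence $f_\mu$ satisfies (2) with $\rho=1$ and $M=A^2/\mu$. At tolerance $\epsilon/2$ we have $N=\sqrt2N_1$, and Theorem 1 applies. □

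In particular, the $O(1/\epsilon)$ rate obtained by smoothing survives $\epsilon^{-1+\tau}$ undetected faults, for any fixed $\tau>0$.

## 6. Conclusions

For every fixed positive Hölder exponent, the $O(N)$ complexity of MAPL can be attained even when $N^{1-\tau}$ oracle answers are arbitrary, provided a bound on their number is known. For non-smooth problems on high-dimensional Euclidean balls, the deterministic complexity with $K$ lies is $\Theta(N+K\sqrt N)$.

One gap remains. For $\rho>0$ and $K=N^{1\pm o(1)}$, our upper and lower bounds differ by a factor of up to $e^{O(\sqrt{\log N})}$. We do not know whether $O(N+K)$ calls always suffice. The results are theoretical: they assume that correct answers are exact, and we report no numerical experiments.

## Appendix A

**Proof of Lemma 1.** Parts (a) and (b) follow by rescaling (3).

For (c), taking $\lambda=1/2$ in (3) shows that $Y$ has diameter at most $\sqrt8R_Y$. The function $\rho\mapsto(\sqrt8)^{1+\rho}/(1+\rho)$ is convex and is at most $4$ at both ends of $[0,1]$. By (2),

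$$0\le f(u)-h_z(u)\le4MR_Y^{1+\rho}\le\delta/2,\qquad u,z\in Y.$$

If $y$ minimizes $h_x$ over $Y$, then for every $u\in Y$,

$$f(y)\le h_x(y)+\frac\delta2\le h_x(u)+\frac\delta2\le f(u)+\frac\delta2\le h_y(u)+\delta .\qquad\square$$

**Proof of Lemma 2.** (a) The set $L$ is always compact and convex. Whenever $k$ is increased, the shell $B$ is empty or has just been removed from $L$. Hence $\omega_Y\ge(k-1)/s$ on $L$, with strict inequality for $k\ge2$. In particular, $L=\emptyset$ when $k=s+1$.

By Lemma 1(a,b), $B(x,1/s)$ is a domain of radius $R_Ys^{-3/2}$. It lies in $Y$, so $x$ remains in $Y$. Since $3(1+\rho)/2-1=p$, the issued task has size

$$
\Big(\frac{8MR_Y^{1+\rho}s^{-3(1+\rho)/2}}{\eta/(2s)}\Big)^{1/p}=\frac{\nu(Y,\eta/2)}s .
$$

Each task increases $k$ or $c$. There are therefore at most $s+2s\Delta/\eta+1\le4s\Delta/\eta$ tasks.

(b) With true replies, $v=f(x)$ throughout. When $c$ is increased, we have $\min_Bh\le v-\eta$ and $h(x)\le v$. Thus

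$$
f(y)=h(y)\le\Big(1-\frac1s\Big)h(x)+\frac1s\min_Bh+\frac\eta{2s}\le v-\frac\eta{2s}.
$$

The total decrease is at most $\Delta$, so $c$ never exceeds $2s\Delta/\eta$. The procedure therefore ends with $k=s+1$ and $L=\emptyset$.

Every cut is a minorant of $f$, and $v$ never increases. Hence $L$ always contains $\{u\in Y:f(u)\le v-\eta\}$. This set is empty at termination, which proves the claim. □

**Proof of Lemma 3.** Write $\sigma=\sigma_\theta(x)$, so that $\min_{Y(x,\theta)}f=f(x)-\theta\sigma$.

(a) Every $z\in Y(y,\theta/2)$ has the form $(1-\lambda)x+\lambda u$, with $u\in Y$ and

$$\lambda=\theta+\frac{\theta(1-\theta)}2\in\Big[\theta,\frac{3\theta}2\Big].$$

The point $(1-\theta/\lambda)x+(\theta/\lambda)z$ lies in $Y(x,\theta)$. By convexity,

$$f(x)-\theta\sigma\le\Big(1-\frac\theta\lambda\Big)f(x)+\frac\theta\lambda f(z).$$

Thus $f(z)\ge f(x)-\lambda\sigma\ge f(x)-3\theta\sigma/2$. Since $f(y)\le f(x)-\theta\sigma+\eta$, we get $f(y)-f(z)\le\theta\sigma/2+\eta$. Dividing by $\theta/2$ proves the claim.

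(b) Let $u\in Y$. Since $y$ solves $(Y(x,\theta),\eta)$,

$$f(y)-\eta\le h_y\big((1-\theta)x+\theta u\big)\le(1-\theta)f(x)+\theta h_y(u).$$

Therefore

$$\theta\big(f(y)-h_y(u)\big)\le\eta+(1-\theta)\big(f(x)-f(y)\big)\le\eta+\theta\sigma .\qquad\square$$
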